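# Product Dimension Bounds on the Bayes Risk and Mutual Information of Realizable Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to average-case lower bounds for realizable models. The *product dimension* $\kappa$ of a class of binary classifiers is the largest number of independent, arbitrarily large subproblems that it contains. It is an integer no larger than the VC density, and it can equal one while the VC density is arbitrarily large. For every prior and input distribution, we show that posterior sampling has cumulative Bayes risk at most $(\kappa/2+o(1))\log_2 n$. A Bayes risk lower bound of $c/n$ therefore requires at least $1.38c$ independent subproblems. We also show that the mutual information dimension is at most $\kappa$ whenever the normalized information density converges in probability. Without any such assumption, the mutual information dimension can equal the VC density only if that density is an integer. These results follow from a Sauer-type lemma in which $\kappa$ replaces the VC dimension.

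## 1 Introduction

A basic question about interpolating classifiers is which dimension belongs in the numerator of the fast rate $d/n$. In the minimax sense, the answer is the Vapnik–Chervonenkis (VC) dimension $d_{\rm vc}$ (Haussler, Littlestone and Warmuth, 1994). The hard distribution changes with $n$, however, so this answer need not describe the learning curve of any one model.

Two lines of work address this difference. The first is information-theoretic. Haussler, Kearns and Schapire (1994) bound the cumulative Bayes risk by the mutual information $I(Z^n;W)$ between the training set and the model, and they bound this information by counting labelings. Haussler and Opper (1997) relate mutual information to metric entropy, and Xu and Raginsky (2020) and Hafez-Kolahi et al. (2021) use it to study the minimum excess risk. Nokleby and Beirami (2021) combine the counting bound with rate-distortion theory. They obtain an $\Omega(d_{\rm vc}/n)$ lower bound when the classifier depends sensitively on $d_{\rm vc}$ real parameters, and they propose the *mutual information dimension* $d_I=\lim I(Z^n;W)/\log n$ as a basic measure of complexity.

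The second line refines the combinatorics. The counting bound depends only on the growth exponent of the number of labelings. This exponent, the *VC density*, can be any real number $s\ge1$ (Assouad, 1983), and fractional values occur even for semialgebraic classes (Aschenbrenner et al., 2016). Antos and Lugosi (1998) and Bousquet et al. (2021, 2023) study lower bounds for a fixed distribution. The last of these works shows that the coefficient of $1/n$ that can be forced at infinitely many sample sizes is governed by the VC–Littlestone (VCL) dimension.

In this paper, we ask what a class must contain in order to *sustain* a learning curve of order $d/n$, or an information growth of $d\log n$. Having $d$ independent real thresholds is sufficient. We show that a combinatorial form of this condition is necessary: the class must contain $\Omega(d)$ independent subproblems of unbounded size. Large VC dimension, VC density and VCL dimension, even taken together, are not enough.

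### 1.1 Summary of Contributions

In Section 2, we define the product dimension $\kappa$, which satisfies $\kappa\le\lfloor s\rfloor\le d_{\rm vc}$. In Section 3, we state the main combinatorial result. Although a class may have far more than $n^\kappa$ labelings, any set of labelings that branches gradually has at most $n^{\kappa+o(1)}$ members.

In Section 4, we replace the VC density by $\kappa$ in the risk bound of Haussler, Kearns and Schapire, with the same leading constant and no assumptions on the prior or input distribution. The constant is exact for fixed input sequences and within 9% of optimal for i.i.d. inputs. We also give classes with $\kappa=1$ whose VC dimension, VC density and VCL dimension are all arbitrarily large.

In Section 5, we show that $d_I\le\kappa$ for information-stable models. We then show that if $s$ is not an integer, every model falls short of $d_I=s$ by a gap that depends only on the class. The same gap holds for Hausdorff dimension. In Section 6, we consider label noise. Appendix A contains the longer proofs.

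## 2 Problem Formulation

**Notation.** Logarithms are natural unless a base is shown. We write $H_b$ for binary entropy and $\mathbb I[\cdot]$ for an indicator. For a set $\mathcal F$ of binary strings, $\mathcal F[v]$ is the set of its members that begin with the string $v$.

### 2.1 Realizable Bayesian Models

Let $f:\mathcal X\times\mathcal W\to\{0,1\}$ be measurable, and let $\mathcal H=\{f(\cdot,w):w\in\mathcal W\}$. We assume throughout that $\mathcal H$ is infinite and has finite VC dimension. A *model* on $\mathcal H$ is a prior $P_W$ together with an input distribution $P_X$. The inputs $X_1,X_2,\dots$ are i.i.d. and independent of $W$. The labels are $Y_i=f(X_i,W)$, and $Z_i=(X_i,Y_i)$.

Let $e_n$ be the posterior probability of the less likely value of $Y_{n+1}$, given $Z^n$ and $X_{n+1}$. Under the 0-1 loss, the minimum excess risk and the Bayes risk of posterior sampling are, respectively,
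$$
\mathrm{MER}_n=\mathbb E[e_n],\qquad E_n=\mathbb E[2e_n(1-e_n)].
$$
Posterior sampling is an interpolating plug-in rule. An upper bound on $E_n$ thus applies to the best plug-in rule as well as to $\mathrm{MER}_n$.

The *information density* is $\imath_n=-\log p(Y^n\mid X^n)$. Since the model is realizable, $\mathbb E[\imath_n]=I(Z^n;W)$.

Let $\mathcal H|_{x^n}\subset\{0,1\}^n$ be the set of labelings of $x^n$. The growth function and the VC density are
$$
\Pi(n)=\max_{x^n}\big|\mathcal H|_{x^n}\big|,\qquad s=\limsup_{n\to\infty}\frac{\log\Pi(n)}{\log n}.
$$
Sauer's lemma (Sauer, 1972) gives $\Pi(n)\le(n+1)^{d_{\rm vc}}$. The bound of Haussler, Kearns and Schapire (1994) is
$$
\sum_{i=0}^{n-1}E_i\le\frac{I(Z^n;W)}{2\log2}\le\frac12\log_2\Pi(n)\le\Big(\frac s2+o(1)\Big)\log_2n. \tag{1}
$$

### 2.2 Product Dimension vs. VC Density

**Definition 1 (Product dimension).** The class $\mathcal H$ *contains a $k$-fold product of size $t$* if there are finite sets $S_1,\dots,S_k\subset\mathcal X$ and families $F_i\subset\{0,1\}^{S_i}$, each with $t$ members, such that for every $(g_1,\dots,g_k)\in F_1\times\dots\times F_k$ some $h\in\mathcal H$ satisfies
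$$
h|_{S_i}=g_i\quad\text{for all }i.
$$
The *product dimension* $\kappa$ is the largest $k$ for which $\mathcal H$ contains $k$-fold products of every size.

The VC dimension counts independent two-way choices, whereas $\kappa$ counts independent choices among arbitrarily many alternatives. The notion is a set-system form of the patterns that define dp-rank in model theory (Shelah, 2014). Aschenbrenner et al. (2016) discuss the relation between dp-rank and VC density.

Any $t$ distinct labelings are distinguished by at most $t-1$ points. A $k$-fold product of size $t$ therefore gives $\Pi(kt)\ge t^k$, and so
$$
1\le\kappa\le\lfloor s\rfloor\le d_{\rm vc}. \tag{2}
$$
Section 4.2 shows that $s$ cannot be bounded by any function of $\kappa$.

## 3 A Sauer Lemma for the Product Dimension

Since $\kappa$ does not control the total number of labelings, we count only labelings that are revealed gradually.

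**Definition 2 (Branching set).** A nonempty set $\mathcal F\subset\{0,1\}^n$ is *$(B,D)$-branching* if it has successively finer partitions $\mathcal L_0,\dots,\mathcal L_D$ with the following properties:

1. $\mathcal L_0=\{\mathcal F\}$, and $\mathcal L_D$ consists of singletons.
2. Every part, called a *cell*, has the form $\mathcal F[v]$.
3. Each cell of $\mathcal L_i$ contains at most $B$ cells of $\mathcal L_{i+1}$.

Consecutive partitions may coincide, and cells of the same level may have prefixes of different lengths.

Such a set has at most $B^D$ members. The next theorem makes this exponent sublinear in $D$, at the cost of a factor $n^\kappa$.

**Theorem 3.** Let $\theta=(\kappa+1)/(\kappa+2)$. There is a constant $C$, depending only on $\mathcal H$, such that for all $x^n$, all $B\ge2$ and all $D\ge1$, every $(B,D)$-branching set $\mathcal F\subset\mathcal H|_{x^n}$ satisfies
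$$
|\mathcal F|\le n^{\kappa}B^{CD^{\theta}}.
$$

In particular, $|\mathcal F|\le n^{\kappa+o(1)}$ if $D\to\infty$ and $B^D$ is polynomial in $n$.

The proof is in Appendix A.1. It starts at a random member of $\mathcal F$ and moves toward the root of the tree of cells, collecting sample positions at which the tree branches. Each position has at most $n$ possible values, so a set much larger than $n^\kappa$ lets us collect $\kappa+1$ of them. We collect them from successively shorter ranges of levels. This separation of scales lets a pigeonhole argument replace each position by a large set of positions, and Ramsey's theorem then produces a forbidden product.

## 4 Bounding the Bayes Risk

**Theorem 4.** For every $\delta>0$ there is a constant $c_\delta$, depending only on $\delta$ and $\mathcal H$, such that every model on $\mathcal H$ satisfies
$$
\sum_{i=0}^{n-1}\mathrm{MER}_i\le\sum_{i=0}^{n-1}E_i\le\Big(\frac\kappa2+\delta\Big)\log_2n+c_\delta\qquad\text{for all }n\ge1.
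$$
The bound also holds conditionally on any fixed input sequence.

The proof writes the label process as a mixture of processes in which no label is very surprising, and applies Theorem 3 to each of them. The device is related to the random-branch description of optimal randomized prediction by Filmus et al. (2023).

**Proof.** Fix $x^n$ and $\epsilon\in(0,1/2)$, and measure entropy in bits. For a label prefix $v$ of positive probability and length less than $n$, let $e(v)$ be the conditional probability of the less likely next label. Put $\bar e(v)=\max\{e(v),\epsilon\}$.

Mark each such prefix independently with probability $e(v)/\bar e(v)$, and let $M$ be the set of marked prefixes. Now generate labels in order. At an unmarked prefix, append the more likely label. At a marked prefix, toss a coin and append the less likely label with probability $\bar e(v)$, and the other label otherwise. Whether $v$ is reached is independent of its mark, so the resulting string has the law of $Y^n$.

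The chain rule and the inequality $H_b(p)\ge4p(1-p)$ give
$$
H(Y^n\mid M)=\sum_{i=0}^{n-1}\mathbb E\Big[\frac{e(Y^i)}{\bar e(Y^i)}H_b\big(\bar e(Y^i)\big)\Big]
\ge2(1-\epsilon)\sum_{i=0}^{n-1}\mathbb E\big[2e(Y^i)(1-e(Y^i))\big], \tag{3}
$$
where we used $1-\bar e\ge(1-\epsilon)(1-e)$.

For an upper bound, fix $M$ and let $L=-\log_2p(Y^n\mid M)$. Each coin toss multiplies the probability of a string by at most $1-\epsilon$. A string with $L\le\ell$ therefore involves at most $\ell/\epsilon$ tosses. Grouping these strings by the outcomes of their first $i$ tosses, for each $i$, shows that they form a $(2,\lceil\ell/\epsilon\rceil)$-branching set. By Theorem 3, for each integer $\ell\ge1$,
$$
\mathbb P[\ell-1<L\le\ell\mid M]\le n^\kappa\,2^{C\lceil\ell/\epsilon\rceil^\theta-\ell+1}\le C_\epsilon\,n^\kappa\,2^{-(1-\epsilon)\ell}.
$$
The last step uses $\theta<1$. Summing this geometric tail yields
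$$
H(Y^n\mid M)=\mathbb E[L]\le\frac{\kappa\log_2n}{1-\epsilon}+C'_\epsilon.
$$
Combine this with (3), and choose $\epsilon$ so that $\kappa/(2(1-\epsilon)^2)\le\kappa/2+\delta$. This proves the bound for fixed inputs. Since $W$ is independent of the inputs, $e(Y^i)=e_i$, and averaging over $X^n$ completes the proof. ∎

Comparison with the harmonic series gives the promised converse.

**Corollary 5.** Every model satisfies $\liminf_n nE_n\le\kappa/(2\log2)$. In particular, suppose that under some model every plug-in rule has Bayes risk at least $c/n$ for all large $n$. Then $\mathcal H$ contains $\lceil2c\log2\rceil$-fold products of every size.

Theorem 3 also has a prior-free consequence. In *transductive online learning*, the learner sees $x^n$ in advance and then predicts its labels in order. The standard mistake bound for VC classes is $\log_2\Pi(n)$ (Kakade and Kalai, 2005; Hanneke, Moran and Shafer, 2023).

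**Corollary 6.** There is a deterministic transductive learner that makes at most $\kappa\log_2n+O((\log n)^\theta)$ mistakes on every realizable sequence of length $n\ge2$.

**Proof.** We use the rank argument of Littlestone (1988) and Ben-David, Kushilevitz and Mansour (1997). Define the rank of a set of strings as the largest $L$ such that it contains a $(2,L)$-branching set with $2^L$ members. The empty set has rank $-1$.

If both continuations of a prefix have rank at least $L$, their union has rank at least $L+1$. A learner that predicts the continuation of larger rank therefore lowers the rank with every mistake. By Theorem 3, the initial rank satisfies $L\le\kappa\log_2n+CL^\theta$. ∎

### 4.1 Example: Thresholds and Half-spaces

Let $\mathcal X=\{1,\dots,k\}\times[0,1]$, let $W$ be uniform on $[0,1]^k$, and put $f((j,x),w)=\mathbb I[x\ge w_j]$. Here $\kappa=d_{\rm vc}=k$.

First present the dyadic points of the $k$ intervals in order of increasing denominator. After $n=k(2^L-1)$ inputs, the labels have revealed $kL$ independent fair bits. Every learner makes at least $kL/2$ mistakes in expectation, and a deterministic learner can be forced to make $kL$. The leading constants in Theorem 4 and Corollary 6 are thus exact for fixed inputs.

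Next let $P_X$ be uniform. If $m$ samples fall in one interval, posterior sampling has error there equal to one third of the expected sum of squared spacings, which is $2/(3(m+2))$. Hence $nE_n\to2k/3$, compared with the bound $k/(2\log2)\approx0.721k$ of Corollary 5.

Half-spaces through the origin in $\mathbb R^d$ contain $d-1$ independent thresholds. Indeed, take $w=(w_1,\dots,w_{d-1},1)$, and let $x$ have entry $1$ in coordinate $j$, entry $-a$ in coordinate $d$, and zeros elsewhere. Its label is $\mathbb I[w_j\ge a]$. Since $\Pi(n)=O(n^{d-1})$ (Cover, 1965), we have $\kappa=s=d-1$. For this class, (1) already gives the coefficient in Theorem 4.

### 4.2 Example: Trees of Cliques

We now construct classes with $\kappa=1$ and arbitrarily large $s$. The building block is a sparse random structure of the kind used by Bukh and Goaoc (2019).

Fix $\ell\ge1$ and put $r=2^\ell-1$. Take a random graph on $N$ vertices with edge probability $p=N^{-1/\binom{r+2}{2}}$. Its expected number of $(r+2)$-cliques is of order $N^{r+1}$. It contains the complete bipartite graph $K_{t,t}$ with probability at most $N^{2t}p^{t^2}$, which is at most $N^{-r-2}$ for a suitable $t=t(r)$. Graphs containing $K_{t,t}$ thus contribute at most one to the expected clique count. For all large $N$, there is consequently a $K_{t,t}$-free graph with at least $N^r$ such cliques. Let $\mathcal G_N$ be a family of exactly $N^r$ of them.

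Fix a large $N_0$ and put $N_i=N_0^{2^i}$. Form $\ell$ trees whose roots are copies of $\mathcal G_{N_0},\dots,\mathcal G_{N_{\ell-1}}$. Give each clique in a copy of $\mathcal G_{N_i}$ its own child copy of $\mathcal G_{N_{i+\ell}}$. All copies have disjoint vertex sets, and $\mathcal X$ is the union of these sets. A classifier in $\mathcal H_r$ chooses a tree, a clique at its root, a clique in the corresponding child, and so on. It labels exactly the vertices of the chosen cliques with $1$.

**Lemma 7.** The class $\mathcal H_r$ has $\kappa=1$ and $r\le s\le d_{\rm vc}\le r+2$.

**Proof.** Two points in different copies are never shattered. If neither copy descends from the other, the points cannot both have label $1$. Otherwise, label $1$ at the deeper point determines the label of the other point. Shattered sets thus lie in a single clique, which gives $d_{\rm vc}\le r+2$. Also $\Pi(N_i)\ge N_i^r$, so $s\ge r$.

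In a two-fold product, discard from each $S_i$ the points on which $F_i$ is constant. Every pair in $S_1\times S_2$ is then shattered, so it is an edge in one copy. Since the copies are $K_{t,t}$-free, one of $S_1,S_2$ has fewer than $t$ points. The product therefore has size less than $2^t$. ∎

By Sauer's lemma, every copy contains $r$ shattered points. Each labeling of these points leads to a further copy, so the VCL dimension is also at least $r$. Nevertheless, Theorem 4 bounds the cumulative risk by $(1/2+o(1))\log_2n$ for every model and every $r$.

## 5 Bounding $I(Z^n;W)$

The counting bound gives $d_I\le s$. We show that $\kappa$ takes the place of $s$ whenever information accumulates at a steady rate. Write $\xi_n=\imath_n/\log n$ for $n\ge2$.

**Definition 8 (Information stability).** A model is *information-stable* if $\xi_n$ converges in probability to a random variable $\Delta$.

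Given $X^n$, there are at most $\Pi(n)$ possible labelings, so $\mathbb P[\imath_n>\log\Pi(n)+a]\le e^{-a}$. For every model, the variables $\xi_n$ are therefore uniformly integrable, and
$$
\mathbb E[(\xi_n-s)^+]\to0. \tag{4}
$$
With $C$ and $\theta$ as in Theorem 3, put
$$
\kappa_D=\kappa+C(s+1)D^{\theta-1}.
$$
Then $\kappa_D\to\kappa$ as $D\to\infty$.

**Lemma 9.** Let $m\ge2$ and $D\ge1$ be integers. Put $n_0=0$ and $n_i=m^i$ for $1\le i\le D$. Let $G_m$ be the event that
$$
\imath_{n_i}-\imath_{n_{i-1}}\le(s+1)\log m\qquad\text{for all }1\le i\le D.
$$
Then, for $n=m^D$ and every $\eta>0$,
$$
\mathbb P\big[G_m\cap\{\xi_n\ge\kappa_D+\eta\}\big]\le n^{-\eta}.
$$

**Proof.** Condition on $X^n$. On $G_m$, each block of labels has conditional probability at least $m^{-(s+1)}$ given the earlier blocks. The labelings that satisfy $G_m$, if there are any, thus form an $(m^{s+1},D)$-branching set. By Theorem 3, there are at most $n^{\kappa_D}$ of them. Each one with $\xi_n\ge\kappa_D+\eta$ has probability at most $n^{-\kappa_D-\eta}$. ∎

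**Theorem 10.** Every information-stable model has $\Delta\le\kappa$ almost surely. Its mutual information dimension exists and satisfies
$$
d_I\le\kappa\le\lfloor s\rfloor.
$$

**Proof.** By (4), $\Delta\le s$ almost surely. Fix $D$. Each increment $(\imath_{n_i}-\imath_{n_{i-1}})/\log m$ converges in probability to $\Delta$ as $m\to\infty$, so $\mathbb P[G_m]\to1$. Lemma 9 then gives $\Delta\le\kappa_D$ almost surely. Let $D\to\infty$. Finally, uniform integrability gives $d_I=\mathbb E[\Delta]$. ∎

The uniform threshold model of Section 4.1 has $\Delta=k=\kappa$, so the bound is attained.

A model that nearly attains the counting bound is automatically nearly stable. This leads to a result with no assumptions on the model.

**Theorem 11 (Integrality).** Suppose that $s>\kappa$, as is always the case when $s$ is not an integer. Then there is a $\gamma>0$, depending only on $\mathcal H$, such that every model satisfies
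$$
\liminf_{n\to\infty}\frac{I(Z^n;W)}{\log n}\le s-\gamma.
$$
Consequently, if any model on a class has $d_I=s$, then $s$ is an integer and the class contains $s$-fold products of every size.

**Proof.** Choose $D$ with $\kappa_D<s$. Choose $0<\eta\le1/(2D)$ with $\kappa_D+\eta\le s-\eta$, and put $\gamma=\eta/(2D)$.

Suppose that $\liminf_n\mathbb E[\xi_n]>s-\gamma$. By (4), for all large $n$,
$$
\mathbb E|\xi_n-s|=s-\mathbb E[\xi_n]+2\,\mathbb E[(\xi_n-s)^+]<\gamma.
$$
Markov's inequality and a union bound show that, for large $m$, with probability at least $1/2$,
$$
|\xi_{m^i}-s|\le\eta\qquad\text{for all }1\le i\le D.
$$
On this event, every increment in Lemma 9 is at most $(s+2D\eta)\log m$, so $G_m$ holds. Moreover, $\xi_{m^D}\ge s-\eta\ge\kappa_D+\eta$. This contradicts Lemma 9 for large $m$. ∎

The theorem has a geometric form. The covering numbers of $\mathcal H$ in $L^1(P_X)$ have worst-case exponent $s$ when $P_X$ may depend on the scale (Assouad, 1983; Haussler, 1995). A fractional exponent cannot be realized as a Hausdorff dimension.

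**Corollary 12.** If $s>\kappa$, then for every $P_X$ the closure of $\mathcal H$ in $L^1(P_X)$ has Hausdorff dimension at most $s-\gamma$, with $\gamma$ as in Theorem 11.

The proof, in Appendix A.2, uses a Frostman measure as the prior.

### 5.1 Example: Trees of Cliques

The class $\mathcal H_r$ shows that Theorem 10 needs its stability assumption, even to bound the lower limit of $I(Z^n;W)/\log n$.

Since $N_{i+\ell}=N_i^{r+1}$, induction shows that there are at most $N_i$ copies of $\mathcal G_{N_i}$. Let $P_X$ spread mass $2^{-i-1}$ uniformly over their at most $N_i^2$ vertices. Let the prior choose the tree, and then each successive clique, uniformly.

Suppose that $N_i^3\le n<N_{i+1}^3=N_i^6$. Each of these vertices is sampled at least $2^{-i-1}N_i$ times in expectation. With probability tending to one, all of them are sampled. With probability $1/\ell$, the target lies in the tree that contains these copies. The labels then identify its clique among them, which is uniform over at least $N_i^r$ possibilities. Conditioning on the tree gives
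$$
\liminf_{n\to\infty}\frac{I(Z^n;W)}{\log n}\ge\frac{r}{6\ell}=\frac{2^\ell-1}{6\ell}. \tag{5}
$$
This is unbounded in $\ell$, although $\kappa=1$. In particular, Theorem 4 cannot be obtained by inserting a better estimate of $I(Z^n;W)$ into (1).

## 6 Noisy Labels

Suppose that each training label is flipped independently with probability $(1-\tau)/2$, where $0<\tau<1$. Let $\widetilde Z^n$ be the noisy training set, and let $\widetilde{\mathrm{MER}}_n$ be the least probability of mispredicting a clean test label from it. In this setting, a standard calculation ties the risk to the information in both directions.

**Lemma 13.** Every model satisfies
$$
\tau^2\sum_{i=0}^{n-1}\widetilde{\mathrm{MER}}_i\le I(\widetilde Z^n;W)\le\tau\log\Big(\frac{1+\tau}{1-\tau}\Big)\sum_{i=0}^{n-1}\widetilde{\mathrm{MER}}_i.
$$

**Proof.** If the less likely clean label has posterior probability $e\le1/2$, the next noisy label provides information
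$$
g(e)=H_b\big(\tfrac{1-\tau}2+\tau e\big)-H_b\big(\tfrac{1-\tau}2\big).
$$
The function $g$ is concave and $g(0)=0$, so $2g(1/2)\,e\le g(e)\le g'(0)\,e$. Pinsker's inequality gives $2g(1/2)\ge\tau^2$, and $g'(0)=\tau\log\frac{1+\tau}{1-\tau}$. The chain rule completes the proof. ∎

If the clean model is information-stable, Theorem 10 and data processing give
$$
\sum_{i=0}^{n-1}\widetilde{\mathrm{MER}}_i\le\frac{\kappa+o(1)}{\tau^2}\log n.
$$

Without stability, no such bound holds. In the model of Section 5.1, majority votes over repeated inputs recover the relevant clique with probability tending to one. By Fano's inequality, (5) also holds for $\widetilde Z^n$. At any fixed noise level, the cumulative risk is then at least a constant times $(r/\ell)\log n$. With clean labels, it is at most $(1/2+o(1))\log_2n$. Realizability is thus essential to Theorem 4.

## 7 Conclusion

We have shown that a Bayes risk of order $d/n$ can persist only in a class that contains $\Omega(d)$ independent subproblems of unbounded size. The same integer bounds the mutual information dimension of every information-stable model, and a fractional VC density is never attained as a mutual information dimension.

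These conditions are necessary but not sufficient. For example, the subsets of $\mathbb N$ with at most $k$ elements have $\kappa=k$ but bounded cumulative risk. Our lower-order terms also involve Ramsey numbers, so the improvement over (1) is asymptotic. Finally, the best constant in Corollary 5 remains open between $2/3$ and $1/(2\log2)$.

## References

R. P. Anstee, L. Rónyai and A. Sali. Shattering news. *Graphs and Combinatorics* 18, 2002.

A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning* 30, 1998.

M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson and S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. *Trans. Amer. Math. Soc.* 368, 2016.

P. Assouad. Densité et dimension. *Ann. Inst. Fourier* 33, 1983.

S. Ben-David, E. Kushilevitz and Y. Mansour. Online learning versus offline learning. *Machine Learning* 29, 1997.

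O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.

O. Bousquet, S. Hanneke, S. Moran, J. Shafer and I. Tolstikhin. Fine-grained distribution-dependent learning curves. *COLT*, 2023.

B. Bukh and X. Goaoc. Shatter functions with polynomial growth rates. *SIAM J. Discrete Math.* 33, 2019.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers* 14, 1965.

P. Erdős. On extremal problems of graphs and generalized graphs. *Israel J. Math.* 2, 1964.

Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. *COLT*, 2023.

R. L. Graham, B. L. Rothschild and J. H. Spencer. *Ramsey Theory*, 2nd ed. Wiley, 1990.

H. Hafez-Kolahi, B. Moniri, S. Kasaei and M. Soleymani Baghshah. Rate-distortion analysis of minimum excess risk in Bayesian learning. *ICML*, 2021.

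S. Hanneke, S. Moran and J. Shafer. A trichotomy for transductive online learning. *NeurIPS*, 2023.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A* 69, 1995.

D. Haussler, M. Kearns and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14, 1994.

D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation* 115, 1994.

D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.* 25, 1997.

S. Kakade and A. T. Kalai. From batch to transductive online learning. *NeurIPS*, 2005.

N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.

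P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

M. Nokleby and A. Beirami. Information-theoretic Bayes risk lower bounds for realizable models. arXiv:2111.04579, 2021.

N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A* 13, 1972.

S. Shelah. Strongly dependent theories. *Israel J. Math.* 204, 2014.

A. Xu and M. Raginsky. Minimum excess risk in Bayesian learning. arXiv:2012.14868, 2020.

## Appendix A. Proofs of Results from the Main Text

### A.1 Proofs for Section 3

We use the notion of order-shattering, due to Anstee, Rónyai and Sali (2002).

**Definition 14 (Order-shattering).** Every nonempty $\mathcal G\subset\{0,1\}^n$ order-shatters the empty tuple. It *order-shatters* a tuple of positions $(a_1,\dots,a_j)$ if, for some string $v$ of length $a_1-1$, both $\mathcal G[v0]$ and $\mathcal G[v1]$ order-shatter $(a_2,\dots,a_j)$.

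The property passes to supersets. Unwinding the definition gives *witnesses* $h_b\in\mathcal G$, indexed by $b\in\{0,1\}^j$. They satisfy $h_b(a_i)=b_i$, and the entries of $h_b$ before position $a_i$ depend only on $b_1,\dots,b_{i-1}$.

**Lemma 15.** For all $k$ and $t$ there is a $T$ with the following property. If $|S_1|=\dots=|S_k|=T$ and $\mathcal G$ order-shatters every tuple in $S_1\times\dots\times S_k$, then $\mathcal G$ contains a $k$-fold product of size $t$.

**Proof.** Fix witnesses $h^{\mathbf a}_b$ for every tuple $\mathbf a\in\prod_iS_i$. Consider all ways of choosing a triple $a_i^-<a_i<a_i^+$ from each $S_i$. Color such a choice by the values $h_b^{\mathbf a}(a_i^\pm)$, for all $b$ and $i$. The number of colors depends only on $k$.

By the product Ramsey theorem (Graham, Rothschild and Spencer, 1990, §5.1), for $T$ large enough there are subsets $S_i'\subset S_i$ of size $t+2$ on which this coloring is constant. Let $S_i''$ be $S_i'$ without its first and last elements.

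There are then bits $\alpha_i(b)$ and $\beta_i(b)$ such that, for all $\mathbf a\in\prod_iS_i''$ and $z\in S_i'$,
$$
h_b^{\mathbf a}(z)=\begin{cases}\alpha_i(b),&z<a_i,\\ b_i,&z=a_i,\\ \beta_i(b),&z>a_i.\end{cases}
$$
By the witness property, $\alpha_i(b)$ depends only on $b_1,\dots,b_{i-1}$. We can therefore choose $b$, one coordinate at a time, so that $b_i\ne\alpha_i(b)$ for every $i$.

For this $b$, the restriction of $h_b^{\mathbf a}$ to $S_i'$ depends only on $a_i$. Its first change of value occurs at $a_i$, so the $t$ choices of $a_i$ give distinct restrictions. This is a $k$-fold product of size $t$. ∎

Two disjoint cells have incomparable prefixes. Their *split position* is the first position at which these prefixes differ.

**Lemma 16.** Let $\mathcal F\subset\mathcal H|_{x^n}$, and let $u_1,\dots,u_N$ be disjoint cells inside a cell $u$, with $N\ge2$. Let $J$ be the set of their pairwise split positions. Then
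$$
\tfrac12N^{1/d_{\rm vc}}\le|J|\le N-1.
$$
If every $u_i$ order-shatters $\mathbf a$, then $u$ order-shatters $(a,\mathbf a)$ for every $a\in J$.

**Proof.** Choose one string from each $u_i$. Their prefix tree has $N-1$ branching nodes, which gives the upper bound. The strings have distinct restrictions to $J$, so Sauer's lemma gives $N\le(|J|+1)^{d_{\rm vc}}\le(2|J|)^{d_{\rm vc}}$.

If two of the cells split at $a$, let $v$ be their common prefix of length $a-1$. One of them lies in $u[v0]$ and the other in $u[v1]$, so both of these sets order-shatter $\mathbf a$. ∎

The pigeonhole step in the next proof is of the type that Erdős (1964) used to find complete multipartite subgraphs in dense hypergraphs. Our hypergraph of order-shattered tuples may be sparse. We instead use the tree to confine each new position to a small set.

**Proof of Theorem 3.** Write $k=\kappa$ and $d=d_{\rm vc}$. For some $t$, the class has no $(k+1)$-fold product of size $t$. A product on the positions of $x^n$ gives one on the corresponding points. Lemma 15 thus provides a $T$, depending only on $\mathcal H$, such that
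$$
\mathcal F\text{ does not order-shatter all of }S_1\times\dots\times S_{k+1}\text{ whenever every }|S_i|=T. \tag{6}
$$

*Parameters.* Assume first that $D=q^{k+2}$, where the integer $q$ satisfies
$$
q\ge2(T+1),\qquad 2^{q/2}\ge4q^{k+2}. \tag{7}
$$
Put $w_j=q^{k+2-j}$ for $0\le j\le k+2$. For $0\le j\le k+1$, put
$$
R_j=B^{(T+1)w_{j+1}},\qquad M_j=(4TR_j)^d.
$$
Let $1\le j\le k+1$, so that $q\le w_j\le q^{k+1}$. By (7), we have $R_j\le B^{w_j/2}$ and $4D\le B^{w_j/2}$. Hence
$$
4D\,R_j\,B^{Tw_j}\le R_{j-1}. \tag{8}
$$
Also $D/w_j\le q^{k+1}$ and $w_{j+1}D/w_j=q^{k+1}$. With $C_1=3+d\log_2(4T)+d(T+1)$, it follows that
$$
4B^{w_j}M_j^{D/w_j}\le K:=B^{C_1q^{k+1}}. \tag{9}
$$

We claim that $|\mathcal F|\le n^kK^{k+1}$. Suppose otherwise.

*The inductive statement.* Regard the cells, each tagged with its level, as a rooted tree. For $j=0,\dots,k+1$, we construct a random pair $(U_j,\mathbf A_j)$ with the following three properties. A *value* of the pair means one taken with positive probability.

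(i) $U_j$ is a cell whose level is divisible by $w_j$, and it order-shatters the $j$-tuple $\mathbf A_j$.

(ii) Every value has probability at most $K^j/|\mathcal F|$.

(iii) Every set of values of probability at least $1/R_j$ contains a *box* $\{u\}\times S_1\times\dots\times S_j$ with all $|S_i|=T$.

For $j=k+1$, properties (i) and (iii), applied to the set of all values, contradict (6).

For $j=0$, let $U_0$ be a uniformly random cell of level $D$, and let $\mathbf A_0$ be the empty tuple. A box is then a single value, so all three properties hold.

*Constructing the next pair.* Let $1\le j\le k+1$, and suppose that $(U_{j-1},\mathbf A_{j-1})$ has been constructed. Write $w=w_j$ and $M=M_j$. Keep only the levels divisible by $w$. The resulting tree has height $D/w$, each of its cells has at most $B^w$ children, and $U_{j-1}$ is one of its cells. For the rest of this step, ancestors and children refer to this tree.

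Call a cell *wide for $\mathbf a$* if more than $M$ of its children order-shatter $\mathbf a$. If $(u,\mathbf a)$ is a value of $(U_{j-1},\mathbf A_{j-1})$, then $u$ and all its ancestors order-shatter $\mathbf a$. For a fixed $\mathbf a$, the number of such cells $u$ with no wide proper ancestor is therefore at most
$$
1+M+\dots+M^{D/w}\le2M^{D/w}.
$$
There are at most $n^{j-1}$ tuples $\mathbf a$. By (ii) and (9), the probability of having no wide proper ancestor is at most
$$
n^{j-1}\cdot2M^{D/w}\cdot\frac{K^{j-1}}{|\mathcal F|}\le\frac{n^kK^{k+1}}{2|\mathcal F|}<\frac12.
$$

Condition on the complementary event. Let $U_j$ be the deepest proper ancestor of $U_{j-1}$ that is wide for $\mathbf A_{j-1}$.

For a cell $u'$ that is wide for $\mathbf a$, let $J(u',\mathbf a)$ be the set of split positions among those children of $u'$ that order-shatter $\mathbf a$. Lemma 16 gives
$$
|J(u',\mathbf a)|\ge\tfrac12M^{1/d}=2TR_j. \tag{10}
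$$
Draw $A$ uniformly from $J(U_j,\mathbf A_{j-1})$, and set $\mathbf A_j=(A,\mathbf A_{j-1})$. Property (i) follows from Lemma 16.

*Property (ii).* Fix $(u',\mathbf a)$, and count the values $(u,\mathbf a)$ that lead to $U_j=u'$. The path from $u'$ to $u$ begins with one of at most $B^w$ children. It then meets no wide cell before reaching $u$. There are thus at most $2B^wM^{D/w}\le K/2$ such values. After conditioning, each has probability at most $2K^{j-1}/|\mathcal F|$. This proves (ii).

*Property (iii).* Let $\mathcal S$ be a set of values of $(U_j,\mathbf A_j)$ of probability at least $1/R_j$. With probability at least $1/(2R_j)$, the conditional probability of $\mathcal S$ given $(U_j,\mathbf A_{j-1})$ is at least $1/(2R_j)$. By (10), at least $T$ choices of $A$ then lead into $\mathcal S$.

For a fixed $u'$, all the sets $J(u',\mathbf a)$ lie in the set of split positions among all children of $u'$. By Lemma 16, this set has fewer than $B^w$ elements, and hence at most $B^{Tw}$ subsets of size $T$. Averaging separately for each $u'$, we can choose $T$-element sets $S(u')$ such that the event
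$$
\{U_j\}\times S(U_j)\times\{\mathbf A_{j-1}\}\subset\mathcal S \tag{11}
$$
has probability at least $1/(2R_jB^{Tw})$.

Restrict this event to the most probable level of $U_j$, which loses a factor of at most $D$. The restricted event is determined by $(U_{j-1},\mathbf A_{j-1})$. Under the original, unconditioned law of that pair, its probability is at least
$$
\frac1{4DR_jB^{Tw}}\ge\frac1{R_{j-1}},
$$
by (8). By induction, it contains a box $\{u\}\times S_1\times\dots\times S_{j-1}$.

Every value in this box has the same $U_j$, namely the ancestor $u'$ of $u$ at the chosen level. By (11),
$$
\{u'\}\times S(u')\times S_1\times\dots\times S_{j-1}\subset\mathcal S.
$$
This proves (iii) and completes the induction. The claim follows:
$$
|\mathcal F|\le n^kB^{(k+1)C_1q^{k+1}}.
$$

*General $D$.* Condition (7) holds for all $q\ge q_0$, where $q_0$ depends only on $k$ and $T$. Take $q=\max\{q_0,\lceil D^{1/(k+2)}\rceil\}$, and repeat the last partition until the depth is $q^{k+2}$. Since $q^{k+1}$ is at most a constant times $D^\theta$, the theorem follows. ∎

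### A.2 Proofs for Section 5

**Proof of Corollary 12.** The closure $\overline{\mathcal H}$ is compact, because VC classes are totally bounded in $L^1(P_X)$. Let $\alpha>0$ be smaller than its Hausdorff dimension. Frostman's lemma for compact metric spaces (Mattila, 1995, Theorem 8.17) gives a probability measure $P_W$ on $\overline{\mathcal H}$ and a constant $c$ such that every ball of radius $\rho$ has mass at most $c\rho^\alpha$.

To make this a model, enumerate a countable dense subset of $\mathcal H$. Let $h_{w,j}$ be its first element within distance $2^{-j}$ of $w$, and set $f(x,w)=\limsup_jh_{w,j}(x)$. This function is jointly measurable. For each $w$, the sequence $h_{w,j}$ converges to $w$ almost everywhere. Hence $Y^n\in\mathcal H|_{X^n}$ almost surely, which is the only fact about the labels' relation to $\mathcal H$ used in (1) and Theorem 11.

The information gains $H(Y_{i+1}\mid X_{i+1},Z^i)$ are nonincreasing in $i$, and the first $n$ of them sum to $I(Z^n;W)$. Since $2e(1-e)\le H_b(e)$, we have
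$$
E_n\le I(Z^n;W)/n=O(\log n/n).
$$

Fix $\delta\in(0,1)$ and put $\rho_n=n^{-1+\delta}$. By Markov's inequality, a posterior sample lies within distance $\rho_n$ of $W$ with probability tending to one. The posterior is the prior conditioned on a set of mass $e^{-\imath_n}$. Given $W$ and $Z^n$, the probability of this event is therefore at most $c\rho_n^\alpha e^{\imath_n}$.

It follows that $c\rho_n^\alpha e^{\imath_n}\ge1/2$ with probability tending to one. Since $\imath_n\ge0$,
$$
\liminf_{n\to\infty}\frac{I(Z^n;W)}{\log n}\ge\alpha(1-\delta).
$$
Letting $\delta\to0$ and applying Theorem 11 gives $\alpha\le s-\gamma$. ∎
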